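\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\DeclareMathOperator{\nullspace}{null}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Id}{\mathtt{I}}

\title{A randomized subexponential algorithm for exact minimal upper bounds of rational symmetric matrices}
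\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite set of symmetric $n\times n$ matrices has a \emph{minimal upper bound} in the \emph{Loewner order} below any given upper bound. Humeniuk, Jarry-Bolduc, Pascua and Williams showed how to reach one with at most $n$ rank one updates. We show that, in exact arithmetic, these updates can produce numbers with $2^{\Omega(n)}$ digits, and that exponential growth can always be avoided. For rational symmetric matrices and a rational upper bound, of total binary length $L$, we give a randomized algorithm that returns an exact rational minimal upper bound below the given one in expected time $2^{O(n^{9/10}\log n)}L^{O(1)}$. The output is always correct, and no assumption of general position, strict feasibility or conditioning is made. When the pairwise differences of the matrices have bounded rank, we also prove that a solution of quasi-polynomial length exists. We do not obtain a polynomial bound.
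\end{abstract}

\section{Introduction}\label{sec:introduction}

For real symmetric matrices, $A\le B$ in the \emph{Loewner order} means that $B-A$ is positive semidefinite. By a theorem of Kadison \cite{kadison}, two incomparable matrices never have a least upper bound, so \emph{minimal} upper bounds have to stand in for the maximum. Stott parametrized them for two matrices \cite{stottpams}, and characterized them by a condition on null spaces for any finite set \cite{stott}. Gaubert and Stott used them in the control of switched systems \cite{gs}. For operators on Hilbert space, see \cite{gk}.

Humeniuk, Jarry-Bolduc, Pascua and Williams \cite{hjpw} turned Stott's condition into an exact algorithm. It subtracts at most $n$ rank one matrices from a given upper bound, and can be run with rational operations only. (Updates of higher rank appear for a related problem in \cite{majorants}.) This is unusual for a semidefinite problem. Minimal upper bounds are the minimizers of positive definite weighted traces \cite[Theorem 1]{gs}, and the minimizer of a semidefinite program is typically algebraic of high degree \cite{nrs}.

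However, the number of updates does not measure the cost of an exact answer. Each update can multiply the number of digits, and Example \ref{ex:exponential} shows that the output can have exponential length. For general semidefinite programs, solutions of exponential length are unavoidable, as in Khachiyan's example \cite{pt}, and general exact methods take exponential time \cite{pk}. Rounding a numerical solution works in the interior of the feasible set \cite{pp}, but a minimal upper bound lies on the boundary and may have to satisfy $n$ determinantal equations. It is therefore natural to ask whether exact minimal upper bounds are inherently exponential.

We prove that they are not. For every rational input, Algorithm \ref{alg:main} finds a rational minimal upper bound below the given upper bound in expected time $2^{O(n^{9/10}\log n)}L^{O(1)}$ (Theorem \ref{thm:main}). We know of no published subexponential bound for arbitrary inputs, even on the length of a solution. The result falls short of polynomial time, and the exponent has not been optimized.

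The algorithm creates about $n^{1/10}$ null vectors at once, for the same growth in length as one rank one update. There are two obstacles. First, many constraints may be almost tied, with differences too small to resolve with polynomially many digits. We choose directions by lattice reduction so that repeated near ties force an exact inequality, and we break the remaining ties simultaneously by a random perturbation. Second, the new null vectors must satisfy a system of bilinear equations exactly. We pass to a subsystem in which the equations all have high rank or all have low rank. Short lattice vectors solve the first kind, and the second kind becomes linear.

The tools are classical. They are lattice reduction \cite{lll}, Siegel's lemma \cite{bv}, and the opposition between Dirichlet approximation and Liouville's inequality. Decoupling equations by successively chosen orthogonal vectors goes back at least to Brauer \cite{brauer}.

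Section \ref{sec:preliminaries} collects the background and gives the exponential example. Section \ref{sec:main} contains the algorithm and its analysis. Section \ref{sec:conclusion} lists the questions left open.

\section{Preliminaries}\label{sec:preliminaries}

All matrices are real. A symmetric matrix $M$ is identified with its bilinear form $M(\vv,\w)=\vv^\top M\w$, and we write $M(\vv)=M(\vv,\vv)$. Its pseudoinverse is $M^\dagger$. The standard basis vectors are $\e_j$. The \emph{length} of a rational number is the number of binary digits in its numerator and denominator. Time is counted in bit operations.

\begin{proposition}[{\cite[Theorem 1.15]{stott}; see also \cite{hjpw}}]\label{prop:stott}
An upper bound $B$ for the symmetric $n\times n$ matrices $A_1,\ldots,A_k$ is minimal if and only if the subspace
\[
E(B)=\sum_{t=1}^k\nullspace(B-A_t)
\]
equals $\R^n$.
\end{proposition}

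A \emph{rank one step}, as in \cite{hjpw}, chooses a nonzero $\e\in E(B)^\perp=\bigcap_t\col(B-A_t)$ and subtracts from $B$ the largest multiple of $\e\e^\top$ that leaves an upper bound. This strictly enlarges $E(B)$. The following standard fact governs updates of any rank.

\begin{lemma}\label{lem:update}
Let $\Delta\ge0$ and $H>0$, and let the columns of $Y$ lie in $\col(\Delta)$. Then $YH^{-1}Y^\top\le\Delta$ if and only if $Y^\top\Delta^\dagger Y\le H$.
\end{lemma}

\begin{proof}
Each inequality says that $(\Delta^\dagger)^{1/2}YH^{-1/2}$ has norm at most one.
\end{proof}

\begin{example}\label{ex:exponential}
Put $M_1=\e_1\e_1^\top$. For $2\le t\le n$, put $M_t=\e_t\w_t^\top+\w_t\e_t^\top$, where $\w_t=\e_{t-1}$ for even $t$ and $\w_t=\e_{t-1}+\e_{t-2}$ for odd $t$. The matrices $A_t=-(2\Id+M_t)^{-1}$ have entries of bounded length, and $B=0$ is an upper bound.

Take rank one steps in the directions $\e_1,\ldots,\e_n$, and write the iterates as
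\[
B_r=-\sum_{j\le r}(2+\beta_j)^{-1}\e_j\e_j^\top .
\]
By Lemma \ref{lem:update}, $B_r\ge A_t$ if and only if $\diag(\beta_1,\ldots,\beta_r)$ dominates the leading $r\times r$ block of $M_t$. That block is zero for $t>r$, and the binding constraint at step $r$ is $t=r$. Hence $\beta_1=1$ and
\[
\beta_r=\frac1{\beta_{r-1}}\quad(r\text{ even}),\qquad
\beta_r=\frac1{\beta_{r-1}}+\frac1{\beta_{r-2}}\quad(r\ge3\text{ odd}).
\]
The directions are permitted, since $\nullspace(B_r-A_t)$ is zero for $t>r$ and lies in $\spn\{\e_1,\ldots,\e_r\}$ for $t\le r$.

For odd $r$ we obtain $\beta_{r+2}=\beta_r+1/\beta_r$. This sends a reduced fraction $p/q$ to the reduced fraction $(p^2+q^2)/(pq)$. So the output has an entry of length $\Omega(2^{n/2})$.
\end{example}

We will need one lemma on random points and one on lattices.

\begin{lemma}\label{lem:grid}
Let $\varphi$ be a real polynomial in $q$ variables, of degree at most two in each, with a coefficient of absolute value at least $a$. If $\x$ is uniform on $\{1,\ldots,T\}^q$, then $|\varphi(\x)|\ge a(3T^2)^{-q}$ with probability at least $1-2q/T$.
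\end{lemma}

\begin{proof}
For $q=1$, Lagrange interpolation shows that $|\varphi|<a/(3T^2)$ at no more than two of the $T$ points. In general, substitute the variables one at a time and follow a large coefficient.
\end{proof}

\begin{lemma}\label{lem:lll}
Consider a lattice of rank $q$ with rational Gram matrix and covolume at most $V\ge1$, whose nonzero vectors have norm at least one. In polynomial time one can find a basis $\bb_1,\ldots,\bb_q$ with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item If $\vv=\sum x_i\bb_i$, then $|x_i|\,\|\bb_i\|\le2^{q^2}\|\vv\|$ for every $i$.
\item For $1\le s<q$, the first $q-s$ basis vectors have norm at most $2^{q^2}V^{1/s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A reduced basis \cite{lll} satisfies $\prod\|\bb_i\|\le2^{q(q-1)/4}\operatorname{covol}$ and $\|\bb_i\|\le2^{(q-1)/2}\lambda_i$, where $\lambda_i$ are the successive minima. The first bound and Cramer's rule give (1). The second gives (2), since $\lambda_1\ge1$ and $\prod\lambda_i\le q^{q/2}V$ by Minkowski's second theorem.
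\end{proof}

Recall also that the integer vectors orthogonal to $s$ given integer vectors of norm at most $W\ge1$ form a lattice of covolume at most $W^s$ \cite{bv}.

\section{Main Results}\label{sec:main}

Until Algorithm \ref{alg:main}, we fix rational symmetric $D\times D$ matrices $\Gamma_1,\ldots,\Gamma_k$ with entries of length at most $h$, where $h\ge\log_2(2k)$. The indices $1,\ldots,k$ are called \emph{types}. A positive number is \emph{moderate} if it is at most $2^{p(D)h}$, and a rational number is \emph{short} if its length is at most $p(D)h$. Here $p$ is a universal polynomial, which may change from one occurrence to the next. We write $a\lesssim b$ when $a$ is at most a moderate multiple of $b$.

\begin{definition}
A \emph{contact system} of size $m$ consists of a rational matrix $F$ with independent columns $\f_1,\ldots,\f_m$, types $t_1,\ldots,t_m$ (not necessarily distinct), and a symmetric $m\times m$ matrix $H$, such that
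\[
H\ge F^\top\Gamma_tF\quad\text{for all }t,\qquad H\e_j=F^\top\Gamma_{t_j}\f_j\quad\text{for all }j.
\]
\end{definition}

A contact system of size $m$ will replace $m$ rank one steps. Our aim is to find a short one with $m$ of order $D^{1/10}$. We pass through the following approximate object, in which no type is nearly tight in more than one direction.

\begin{definition}\label{def:staircase}
A \emph{staircase} of size $\ell$ consists of:
\begin{itemize}
\item a subspace $U\subseteq\R^D$ with a short integer basis;
\item coordinates $x_1,\ldots,x_q$ on $U$, related to that basis by a matrix which has moderate norm, as does its inverse;
\item a form $X_0$ on $U$ of moderate norm, with $X_0\ge\Gamma_t|_U$ for all $t$;
\item a set $J\subseteq\{1,\ldots,q\}$ of size $\ell$, and indices $r(t)\in J$ depending only on $\Gamma_t|_U$.
\end{itemize}
These must satisfy the following conditions on $U$.
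\begin{enumerate}[label=(S\arabic*)]
\item $(X_0-\Gamma_t)(\x)\gtrsim\sum_sx_s^2$ whenever $x_{r(t)}=0$.
\item $(X_0-\Gamma_t)(\x)\gtrsim\sum_{s>r(t)}x_s^2$ for all $\x$.
\item For each $j\in J$, some type $t$ has $r(t)=j$ and $X_0-\Gamma_t$ singular.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:dichotomy}
If $D\ge24\ell^2m^2$, then in expected time $D^{O(\ell m)}(kh)^{O(1)}$ one can find either a short contact system of size $m$ or a staircase of size $\ell$.
\end{lemma}

\begin{proof}
Put
\[
R=\ell m,\qquad T=8Dk^2,\qquad Q=D^2T^2(3T^2)^D,\qquad C=2^{D^2}DT.
\]
Let $K$ be a moderate number exceeding $C^{R+1}$, $(3Q)^{3R^2}$ and $2^{4D^2h}$. In particular, $K$ bounds the norm and a common denominator of each difference $\Gamma_s-\Gamma_t$. Let $N$ be the least multiple of $3$ with $2^N\ge K^{100}$, and put $\mu=2^{-3mN}$.

\medskip\noindent\emph{Elimination.}
We perform at most $R$ steps, starting from $\Gamma_t^{(1)}=\Gamma_t$. Step $r$ uses an integer vector $\uu_r$, independent of the previous ones, whose choice is described below. It will satisfy $\|\uu_r\|\le K2^{2N/3}$, and for every difference $M=\Gamma_t^{(r)}-\Gamma_{t'}^{(r)}$ we will have
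\begin{equation}\label{eq:pivot}
|M(\uu_s,\uu_{s'})|\le Q\,|M(\uu_r)|\qquad\text{for all }s,s'\ge r.
\end{equation}
Let $t_r$ be a type maximizing $\Gamma_t^{(r)}(\uu_r)$. For each $t$, put $M_t=\Gamma_{t_r}^{(r)}-\Gamma_t^{(r)}$ and
\[
\alpha_{t,r}=M_t(\uu_r)\ge0,\qquad
L_{t,r}=\frac{M_t(\uu_r,\cdot)}{\alpha_{t,r}},\qquad
\Gamma_t^{(r+1)}=\Gamma_t^{(r)}+\alpha_{t,r}L_{t,r}^2 .
\]
If $\alpha_{t,r}=0$, we leave the form unchanged. Call step $r$ \emph{fresh} if $\alpha_{t_j,r}>\mu$ for every earlier fresh step $j$. We stop after the $\ell$th fresh step or after $R$ steps, whichever comes first. Let $q$ be the number of steps, $J$ the set of fresh steps, and $U=\spn\{\uu_1,\ldots,\uu_q\}$.

By induction, the restrictions of the forms $\Gamma_t^{(r+1)}$ to $U$ all have the same first $r$ rows in the basis $(\uu_s)$. This also holds when $\alpha_{t,r}=0$, because $M_t$ then vanishes on $U$ by \eqref{eq:pivot}. In that case we define $L_{t,r}$ to be the $r$th coordinate on $U$. Thus $L_{t,r}(\uu_s)$ is $0$ for $s<r$, is $1$ for $s=r$, and is at most $Q$ in absolute value for $s>r$. At the end, all the forms agree on $U$ with one form $H$, and
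\begin{equation}\label{eq:ldl}
H-\Gamma_t=\sum_{r=1}^q\alpha_{t,r}L_{t,r}^2\qquad\text{on }U.
\end{equation}

Let $\f_r$ be the vector in $\uu_r+\spn\{\uu_s\mid s<r\}$ killed by $L_{t_r,s}$ for all $s<r$. It is known after step $r$, and it is a null vector of $H-\Gamma_{t_r}$ by \eqref{eq:ldl}. The bases $(\uu_r)$ and $(\f_r)$ are related by a unit triangular matrix. Its entries, and those of its inverse, are at most $K$ in absolute value.

\medskip\noindent\emph{Choice of $\uu_r$.}
Give $\Z^D$ the norm
\[
\|\vv\|_r^2=\|\vv\|^2+2^{8mN}\sum_{l<r}\ \sum_{j<r,\ j\text{ fresh}}\big((\Gamma_{t_l}-\Gamma_{t_j})(\f_l,\vv)\big)^2 .
\]
These norms increase with $r$. The sum involves at most $\ell^2m$ functionals, each of norm at most $2^N$. The Gram matrix therefore has at most $\ell^2m$ eigenvalues different from $1$, each at most $2^{12mN}$. So the covolume is at most $2^{6N\ell^2m^2}\le2^{ND/4}$.

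Put $a_r=2^{2N/3}C^{R+1-r}$. Take the basis of Lemma \ref{lem:lll} and keep the vectors with $\|\bb_i\|_r\le2^{D^2}a_{r+1}$. By part (2), at least $\lfloor D/2\rfloor>R$ are kept. Multiply each of them by a positive integer to bring its norm between half this bound and the bound. Let $\uu_r$ be their combination with independent uniform coefficients in $\{1,\ldots,T\}$.

Apply Lemma \ref{lem:grid} to the differences $M$, and to the squared distance from the span of the previous $\uu_s$. With probability at least $1/2$, the vector $\uu_r$ lies outside that span and
\[
|M(\uu_r)|\ge(3T^2)^{-D}\max_{i,i'}|M(\bb_i,\bb_{i'})|
\]
for every difference $M$, where the maximum is over the rescaled kept vectors. We resample until this holds.

Now $\|\uu_r\|_r\le a_r$. For $s>r$ we will have $\|\uu_s\|_r\le a_{r+1}$. By part (1) of Lemma \ref{lem:lll}, such a vector is a combination of the rescaled kept vectors with coefficients at most $2$ in absolute value. This proves \eqref{eq:pivot}.

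\medskip\noindent\emph{Case 1: $|J|<\ell$.}
More than $\ell(m-1)$ steps are not fresh. Hence some fresh $j$ has $\alpha_{t_j,r}\le\mu$ for $m$ steps $r>j$. Fix one such $r$, and choose $\g\in\spn\{\uu_s\mid s<r\}$ so that $L_{t_j,s}(\uu_r-\g)=0$ for $s<r$. Then $\g=\sum_{l<r}\gamma_l\f_l$ with $\sum|\gamma_l|\le K^3$. Using \eqref{eq:ldl} and $H(\f_l,\cdot)=\Gamma_{t_l}(\f_l,\cdot)$, we get
\begin{align*}
(H-\Gamma_{t_j})(\uu_r)
&=\alpha_{t_j,r}+\sum_{l<r}\gamma_l(\Gamma_{t_l}-\Gamma_{t_j})(\f_l,\uu_r)\\
&\le\mu+K^42^{2N/3-4mN}\le2\mu .
\end{align*}
Let $F$ have these $m$ vectors $\uu_r$ as its columns. Since $H\ge\Gamma_t$ on $U$, it follows that
\[
F^\top(\Gamma_{t_j}-\Gamma_t)F\ge-2m\mu\,\Id\qquad\text{for all }t.
\]
After multiplication by a positive integer at most $K$, the left side is an integer matrix of norm at most $2^{2N}$. The product of the nonzero eigenvalues of that matrix is a nonzero integer. So every nonzero eigenvalue of the left side has absolute value at least $2^{-2mN}>2m\mu$, and the left side is positive semidefinite. Thus $F$ and $F^\top\Gamma_{t_j}F$ form a short contact system, with all types equal to $t_j$.

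\medskip\noindent\emph{Case 2: $|J|=\ell$.}
For $\vv,\w\in U$, direct expansion gives
\[
(\Gamma_t^{(r+1)}-\Gamma_{t'}^{(r+1)})(\vv,\w)
=(\Gamma_t^{(r)}-\Gamma_{t'}^{(r)})\big(\vv-L_{t,r}(\vv)\uu_r,\ \w-L_{t',r}(\w)\uu_r\big).
\]
Each step therefore multiplies the largest entry of a difference by at most $(1+Q)^2$. Together with \eqref{eq:pivot}, this shows that
\[
|\alpha_{t,s}-\alpha_{t_j,s}|\le K\alpha_{t,j}\qquad\text{for }s>j.
\]
If $j<s$ are fresh, then $\alpha_{t_j,s}>\mu$, so $\alpha_{t,j}$ and $\alpha_{t,s}$ cannot both be at most $\mu/(2K)$.

Let $r(t)$ be the first $j\in J$ minimizing $\alpha_{t,j}$. Use the coordinates of the basis $(\f_s)$, and put $X_0=H+\sum_{s\notin J}x_s^2$. By \eqref{eq:ldl},
\[
X_0-\Gamma_t\ge\sum_{s\notin J}x_s^2+\frac{\mu}{2K}\sum_{s\in J\setminus\{r(t)\}}L_{t,s}^2 .
\]
Each $L_{t,s}$ is $x_s$ plus a combination of later coordinates with moderate coefficients. Back substitution gives (S1) and (S2). For $j\in J$ we have $r(t_j)=j$, and $\f_j$ is a null vector of $X_0-\Gamma_{t_j}$. This gives (S3).
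\end{proof}

In a staircase, several types can still be tied or almost tied. Separating two of them by a perturbation of size $\delta$ may create a gap of only $\delta^2$, so we cannot afford to treat the ties one after another. The next lemma treats them together. From now on we restrict all forms to $U$, and identify types with the same restriction.

\begin{lemma}\label{lem:ties}
Given a staircase, one random choice produces, with probability at least $1/2$, a real form $X$ on $U$ of moderate norm, distinct types $t_j$ and unit vectors $\x_j$, for $j\in J$, with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item $X-\Gamma_{t_j}\ge0$ has null space $\spn\{\x_j\}$, and $X-\Gamma_t>0$ for every other type $t$.
\item The nonzero eigenvalues of these forms are all $\gtrsim1$.
\item The matrix with columns $\x_j$ has least singular value $\gtrsim1$.
\end{enumerate}
The types can be found, and $X$ and the $\x_j$ approximated to $N$ digits, in time polynomial in $D,k,h,N$ and the length of the staircase.
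\end{lemma}

\begin{proof}
Use the coordinates of the staircase. For $X$ near $X_0$ and $r=r(t)$, complete the square:
\begin{equation}\label{eq:square}
(X-\Gamma_t)(\x)=s_tx_r^2+W_t(\x-x_r\vv_t).
\end{equation}
Here $\vv_t$ has $r$th coordinate $1$, and $W_t$ is the restriction of $X-\Gamma_t$ to the hyperplane $x_r=0$. By (S1), there is a ball of radius $\gtrsim1$ about $X_0$ on which $W_t>0$, and on which $s_t$, $\vv_t$, $W_t^{-1}$ and their first three derivatives in $X$ are moderate. On this ball, $X\ge\Gamma_t$ if and only if $s_t\ge0$. Differentiating the Schur complement $s_t$ gives
\begin{equation}\label{eq:derivatives}
ds_t[Z]=Z(\vv_t),\qquad d^2s_t[Z,Z]=-2\,W_t^{-1}(Z\vv_t),
\end{equation}
where the $r$th coordinate of $Z\vv_t$ is omitted.

We will choose a small $\nu>0$ and then a much smaller $\delta>0$, both with moderate reciprocals. In the estimates used to choose them, the factors hidden by $\lesssim$ do not depend on $\nu$ or $\delta$. Call $t$ \emph{close} if $s_t(X_0)\le\nu$. For a close type and $\|X-X_0\|\le\sqrt\nu$, condition (S2) shows that the coordinates of $\vv_t$ after $r(t)$ are $\lesssim\sqrt\nu$ in absolute value.

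\medskip\noindent\emph{Restoring contact.}
Let $\tau$ be a set of close types with $r(\tau)=J$, and let $Z$ be symmetric with $\|Z\|\le\nu$. For $\y\in\R^J$ define
\[
\Phi(\y)_j=y_j-\min_{t\in\tau,\ r(t)=j}s_t\Big(X_0+Z+\sum_{i\in J}y_ix_i^2\Big).
\]
The right side does not depend on $y_j$. By \eqref{eq:derivatives}, its Lipschitz constant in $y_i$ is at most a moderate $K\ge1$ for $i<j$, and is $\lesssim\nu$ for $i>j$. In the norm $\max_j(4qK)^{-j}|y_j|$, the map $\Phi$ is therefore a $\frac12$-contraction on the ball of radius $\nu^{2/3}$, if $\nu$ is small enough. Since $\|\Phi(0)\|\lesssim\nu$, it has a unique fixed point in that ball. Let $X_\tau(Z)$ be the corresponding form. It is within $\lesssim\nu$ of $X_0$, and each of the minima above vanishes there.

When $\tau$ consists of all close types, write $X(Z)$ for this form. In that case (S3) gives $\|\Phi(0)\|\lesssim\|Z\|$, so $\|X(Z)-X_0\|\lesssim\|Z\|$. For $\|Z\|\le\delta$, the form $X(Z)$ is then an upper bound, and every type that is not close has $s_t\ge\nu/2$.

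Call $\tau$ a \emph{transversal} if it has exactly one type $t_j$ with $r(t_j)=j$ for each $j\in J$. By uniqueness, $X(Z)=X_\tau(Z)$ for some transversal $\tau$. For each transversal, the derivative of $(s_{t_j})_j$ in $\y$ is $\Id-d\Phi$, whose inverse is moderate. So the first three derivatives of $Z\mapsto X_\tau(Z)$ are moderate.

\medskip\noindent\emph{Separating the other types.}
Fix a transversal $\tau$ and a close type $t\notin\tau$. Put $r=r(t)$, $t'=t_r$ and $\psi(Z)=s_t(X_\tau(Z))$. We claim that
\begin{equation}\label{eq:claim}
\|d\psi(0)\|+\|d^2\psi(0)\|\gtrsim1.
\end{equation}
Evaluate everything at $X_\tau(0)$. The vectors $\vv_{t_j}$ for $j\in J$, and $\e_s$ for $s\notin J$, are the columns of a matrix within $\lesssim\sqrt\nu$ of a moderate unit upper triangular matrix. They form a basis with moderate inverse. The dual functional $\xi$ belonging to $\vv_{t'}$ satisfies $|\xi(\vv_t)-1|\lesssim\sqrt\nu$.

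Let $w$ be a linear functional with $w(\vv_{t'})=0$. Its restriction to the hyperplane $x_r=0$ is arbitrary, and we take it to have norm one. The form $Z(\x)=2\xi(\x)w(\x)$ vanishes at every $\vv_{t_j}$, so the curve $\theta\mapsto X_\tau(\theta Z)$ has initial velocity $Z$. Along this curve $s_{t'}=0$, and hence $\psi=s_t-s_{t'}$. Since $Z\vv_{t'}=w$, equation \eqref{eq:derivatives} gives
\begin{gather*}
d\psi(0)[Z]=2\xi(\vv_t)\,w(\vv_t-\vv_{t'}),\\
\big|d^2\psi(0)[Z,Z]-2(W_{t'}^{-1}-W_t^{-1})(w)\big|\lesssim\|\vv_t-\vv_{t'}\|.
\end{gather*}
As $w$ varies, these show that $\|\vv_t-\vv_{t'}\|$ and $\|W_t^{-1}-W_{t'}^{-1}\|$ are bounded by moderate multiples of the left side of \eqref{eq:claim}. On the other hand, $\Gamma_t$ and $\Gamma_{t'}$ are distinct, and are short in the integer basis of $U$. So \eqref{eq:square} gives
\[
1\lesssim\|\Gamma_t-\Gamma_{t'}\|\lesssim\|\vv_t-\vv_{t'}\|+\|W_t^{-1}-W_{t'}^{-1}\|+\nu .
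\]
For small enough $\nu$, this proves \eqref{eq:claim}.

Now put $T=4q^2k^{\ell+1}$. Let the entries of $Z$ on and above the diagonal be $\delta/(qT)$ times independent uniform elements of $\{1,\ldots,T\}$. Apply Lemma \ref{lem:grid} to the quadratic Taylor polynomial of $\psi$, for each of the at most $k^{\ell+1}$ pairs $(\tau,t)$. With probability at least $1/2$, all these polynomials have absolute value $\gtrsim\delta^2$ at $Z$. The remainders are $\lesssim\delta^3$. For small enough $\delta$, we conclude that $|\psi(Z)|\gtrsim\delta^2$ for every pair.

Take $X=X(Z)$, let $\tau$ be its transversal, and normalize the vectors $\vv_{t_j}$ to obtain the $\x_j$. Since $1/\delta$ is moderate, \eqref{eq:square} gives (1) and (2), and the triangular structure gives (3). Iterating $\Phi$ with rounding approximates $X$ at a geometric rate, and the gap in the values $s_t$ identifies $\tau$.
\end{proof}

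The next lemma makes some of these real contacts rational.

\begin{lemma}\label{lem:rounding}
Let $\rho=18m^2$ and $\ell=m^2(2\rho+1)$. From the output of Lemma \ref{lem:ties} for a staircase of size $\ell$, one can find a short contact system of size $m$, in time $2^\ell$ times a polynomial.
\end{lemma}

\begin{proof}
Use the integer basis of $U$ as coordinates, and renormalize the $\x_j$. Write $P_j=\Gamma_{t_j}$. We may multiply all forms by one short integer so that the $\ell$ matrices $P_j$ are integral. Since $X\x_j=P_j\x_j$, we have $(P_j-P_l)(\x_j,\x_l)=0$.

Let $N$ be an even integer, equal to $h$ times a sufficiently large polynomial in $D$. It suffices to find a set $S\subseteq J$ of size $m$ and short vectors $\f_j$, for $j\in S$, such that
\begin{equation}\label{eq:contact}
\|\f_j-\x_j\|\le2^{-N/5},\qquad(P_j-P_l)(\f_j,\f_l)=0\qquad(j,l\in S).
\end{equation}
Indeed, $H_{jl}=P_j(\f_j,\f_l)$ is then symmetric, and the $j$th row of $H-F^\top P_jF$ is exactly zero. For every $t$, the matrix $H-F^\top\Gamma_tF$ is close to the Gram matrix of $X-\Gamma_t$ on the vectors $\x_j$, $j\in S$. By Lemma \ref{lem:ties}, this Gram matrix has least eigenvalue $\gtrsim1$, after deleting row and column $j$ when $t=t_j$ with $j\in S$. For large $N$ we therefore have a contact system.

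Below, the factors hidden by $\lesssim$ do not depend on $N$. Choose a maximal set of indices on which $\operatorname{rank}(P_j-P_l)>\rho$ for all $j\ne l$.

\medskip\noindent\emph{Case 1: this set contains a set $S$ of $m$ indices.}
Round $2^N\x_j$ to an integer vector $\g_j$, for $j\in S$. Then $\varepsilon_{jl}=(P_j-P_l)(\g_j,\g_l)$ satisfies $|\varepsilon_{jl}|\lesssim2^N$.

We construct integer vectors $\w_{jl}$, for $j\ne l$, of norm $\lesssim2^{N/4}$. Say that $\g_j$ and $\w_{jl}$ belong to $j$, and pair a vector belonging to $j$ with one belonging to $l$ by the form $P_j-P_l$. We require that every pairing involving a $\w$ vanishes, except that
\[
\gamma_{jl}=(P_j-P_l)(\w_{jl},\w_{lj})\ne0.
\]
Treat the pairs $j<l$ in turn. Each of $\w_{jl}$ and $\w_{lj}$ must pair to zero with all the $\g$'s and all previously chosen $\w$'s. This imposes at most $m^2$ integer linear equations, with coefficient vectors of norm at most $2^{2N}$. The solution lattice has codimension at most $m^2$ and covolume at most $2^{2m^2N}$. By Lemma \ref{lem:lll}, all but $8m^2$ of its basis vectors have norm $\lesssim2^{N/4}$.

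We thus have two lists of small solutions, each spanning a subspace of codimension at most $9m^2$. Since $P_j-P_l$ has rank greater than $18m^2$, some member of the first list pairs nontrivially with some member of the second. Take these as $\w_{jl}$ and $\w_{lj}$.

For $j<l$, put $a_{jl}=2^{N/2}$ and $a_{lj}=-2^{-N/2}\varepsilon_{jl}/\gamma_{jl}$. Then define
\[
\f_j=2^{-N}\Big(\g_j+\sum_{l\ne j}a_{jl}\w_{jl}\Big).
\]
For $j<l$ we get $2^{2N}(P_j-P_l)(\f_j,\f_l)=\varepsilon_{jl}+a_{jl}a_{lj}\gamma_{jl}=0$. Since $|\gamma_{jl}|\ge1$, we also get $\|\f_j-\x_j\|\lesssim2^{-N/4}$. This proves \eqref{eq:contact}.

\medskip\noindent\emph{Case 2: the maximal set has fewer than $m$ indices.}
Then there are an index $j_0$ and a set $C$ of $c=m(2\rho+1)$ indices such that $M_j=P_j-P_{j_0}$ has rank at most $\rho$ for every $j\in C$. Let $\Pi_j$ be the orthogonal projection onto $\nullspace(M_j)$.

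Fix $j\in C$. By Lemma \ref{lem:ties}, the matrix with columns
\[
(X-P_j)\x_l=(M_l-M_j)\x_l,\qquad l\in C\setminus\{j\},
\]
has least singular value $\gtrsim1$. Multiplying it by $\Pi_j$ changes it by rank at most $\rho$, and gives the columns $\Pi_jM_l\x_l$. The new matrix has at least $c-1-\rho$ singular values $\gtrsim1$. By the Cauchy--Binet formula, we can delete $\rho$ columns so that the rest have least singular value $\gtrsim1$. An exhaustive search finds such columns.

Join each $j$ to its $\rho$ deleted indices. Every subgraph of the resulting graph has average degree at most $2\rho$, so a greedy colouring uses at most $2\rho+1$ colours. Hence we can find an independent set $S$ of size $m$.

Round $\x_j$ to a vector $\g_j$ with entries in $2^{-N}\Z$. The numbers $\varepsilon_{jl}=(M_j-M_l)(\g_j,\g_l)$ are antisymmetric, and $|\varepsilon_{jl}|\lesssim2^{-N}$. For $j\in S$, let $\w_j\in\nullspace(M_j)$ be the solution of least norm of
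\[
M_l(\w_j,\g_l)=\tfrac12\varepsilon_{jl}\qquad(l\in S\setminus\{j\}).
\]
By the choice of $S$, it exists and has norm $\lesssim2^{-N}$. It is rational and short by Cramer's rule. Put $\f_j=\g_j+\w_j$. The terms quadratic in the $\w$'s vanish, and
\[
(M_j-M_l)(\f_j,\f_l)=\varepsilon_{jl}+\tfrac12\varepsilon_{lj}-\tfrac12\varepsilon_{jl}=0.
\]
This proves \eqref{eq:contact}.
\end{proof}

We can now assemble the algorithm.

\begin{algorithm}\label{alg:main}
The input is a list of rational symmetric matrices $A_1,\ldots,A_k$ and a rational upper bound $B$. Repeat the following steps.
\begin{enumerate}
\item Put $\Delta_t=B-A_t$, and compute a rational basis of $E(B)^\perp$. Let $d$ be its dimension. If $d=0$, return $B$.
\item Put $m=\lfloor d^{1/10}/3\rfloor$. If $m=0$, take a rank one step along a basis vector and go back to Step 1.
\item Put $\ell=m^2(36m^2+1)$ and $D=24\ell^2m^2$, so that $D\le(3m)^{10}\le d$. Let the columns of $G$ be $D$ of the basis vectors, and put $\Gamma_t=G^\top\Delta_t^\dagger G$.
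\item Find a short contact system $(F,H)$ of size $m$ for $\Gamma_1,\ldots,\Gamma_k$, using Lemma \ref{lem:dichotomy} and then, if needed, Lemmas \ref{lem:ties} and \ref{lem:rounding}. Check the result exactly. Repeat the random choice in Lemma \ref{lem:ties} if the check fails or if the bounds on time or length are exceeded.
\item Put $Y=GF$, and replace $B$ by $B-YH^{-1}Y^\top$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $A_1,\ldots,A_k$ be rational symmetric $n\times n$ matrices, with $n\ge2$, and let $B$ be a rational upper bound for them. Let $L$ be the total length of this input. Algorithm \ref{alg:main} returns a rational minimal upper bound $X\le B$ whose entries have length at most
\[
2^{O(n^{9/10}\log n)}L .
\]
Its expected running time is $2^{O(n^{9/10}\log n)}L^{O(1)}$.
\end{theorem}

\begin{proof}
The columns of $G$ are independent and lie in every $\col(\Delta_t)$, so each $\Gamma_t$ is positive definite. Hence $H\ge F^\top\Gamma_tF=Y^\top\Delta_t^\dagger Y>0$. By Lemma \ref{lem:update}, $B'=B-YH^{-1}Y^\top$ is an upper bound. Since $0\le B'-A_t\le B-A_t$, we have $E(B)\subseteq E(B')$.

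Put $\vv_j=\Delta_{t_j}^\dagger Y\e_j$. Then $Y^\top\vv_j=F^\top\Gamma_{t_j}\f_j=H\e_j$, and so
\[
(B'-A_{t_j})\vv_j=Y\e_j-YH^{-1}H\e_j=0.
\]
Because $Y^\top$ vanishes on $E(B)$, the vectors $\vv_j$ are independent modulo $E(B)$. Thus $d$ decreases by at least $m$.

Every round therefore decreases $d$ by at least a constant times $d^{1/10}$. After $O(n^{9/10})$ rounds we have $d=0$, and the output is minimal by Proposition \ref{prop:stott}.

Suppose that the entries of $B$ have length at most $b\ge L$ at the start of a round. The space $E(B)$ is spanned by at most $n$ null vectors, each of length $n^{O(1)}b$. By Cramer's rule, the entries of $G$ and of each $\Gamma_t$ have length $n^{O(1)}b$. The contact system is short, so the same bound holds for $B'$. It also holds after a rank one step. Multiplying these factors over all rounds gives the bound on length.

Finally, $\ell\le\ell m\le\sqrt n$. So a round takes expected time $2^{O(\sqrt n\log n)}b^{O(1)}$, which gives the bound on time.
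\end{proof}

The same argument gives much shorter solutions when the differences have low rank. This covers Example \ref{ex:exponential}, where the ranks are at most four. The next statement concerns length only, not running time.

\begin{proposition}\label{prop:lowrank}
In the setting of Theorem \ref{thm:main}, suppose that $\operatorname{rank}(A_s-A_t)\le\rho$ for all $s,t$, where $\rho\ge1$. Then there is a rational minimal upper bound $X\le B$ whose entries have length at most $n^{O(\rho^2\log n)}L$.
\end{proposition}

\begin{proof}
In every round, $\Gamma_s-\Gamma_t=G^\top\Delta_s^\dagger(A_s-A_t)\Delta_t^\dagger G$ has rank at most $\rho$. Only Case 2 of Lemma \ref{lem:rounding} is needed, so we may take $\ell=m(2\rho+1)$.

In the proof of Lemma \ref{lem:dichotomy}, take $R=\ell+m$ and $D=(\rho+1)R$. At step $r$, use the lattice
\[
\{\uu\in\Z^D\mid\Gamma_{t_1}\uu=\cdots=\Gamma_{t_{r-1}}\uu\}
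\]
with the Euclidean norm. These lattices decrease with $r$, and have rank at least $R$ and moderate covolume. If $K$ also exceeds their covolumes, then all basis vectors are kept, and \eqref{eq:pivot} follows as before.

The terms $(\Gamma_{t_l}-\Gamma_{t_j})(\f_l,\uu_r)$ now vanish, and $\Gamma_{t_j}(\uu_r)=\Gamma_{t_1}(\uu_r)$ for $j<r$. So every step that is not fresh satisfies $(H-\Gamma_{t_1})(\uu_r)\le\mu$. Either $m$ such steps give a contact system, or $\ell$ fresh steps give a staircase.

A round can therefore decrease $d$ by $\max\{1,\lfloor d/(2(\rho+1)^2)\rfloor\}$. There are $O(\rho^2\log n)$ rounds, and each multiplies the length by $n^{O(1)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Rank one steps can produce an output of exponential length, even when the input entries have bounded length. Theorem \ref{thm:main} shows that this growth is never forced: below every rational upper bound of a finite set of rational symmetric matrices lies a rational minimal upper bound of subexponential length, and it can be found in subexponential expected time.

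The main open question is whether a solution of polynomial length always exists, and whether one can be found in polynomial time. Short contact systems of size $D/(\log D)^{O(1)}$ would already give quasi-polynomial length for all inputs. It would also be useful to remove the randomness, and to treat Hermitian matrices with Gaussian rational entries, which are not covered here.

\end{document}
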